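\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\newcommand{\UF}{\mathcal{U}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\supp}{\mathrel{\triangleright}}
\newcommand{\link}{\mathrm{link}}
\renewcommand{\iff}{\leftrightarrow}

\title{It Is Undecidable Which Rule Formats Express\\ All Finite Propositional Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the answer sets semantics, disjunctive rules with negation in the head suffice to express every propositional theory up to strong equivalence. We ask which other rule formats suffice when hidden atoms are allowed. A format is a set of formulas, and its programs are built by substituting atoms for atoms in them. We prove that the question is undecidable, even for formats with one formula: no algorithm separates the formats that express every finite theory from those whose programs always have an answer set. Hence, unless $\mathrm{P}=\mathrm{NP}$, it is also undecidable whether the existence of answer sets is tractable for a given format. For formats that express all constraints, we give an exact criterion consisting of seven closure conditions.
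\end{abstract}

\section{Introduction}

Much of the theory of {\em answer sets}~\cite{GL88} compares forms of rules: normal and disjunctive rules, choice rules, nested expressions, aggregates. All of them can be read as formulas of {\em Equilibrium Logic}~\cite{Pea97}, and Cabalar and Ferraris~\cite{CF07} showed that one form is enough: every propositional theory is strongly equivalent to a disjunctive program with negation in the head. If auxiliary atoms may be added, the translation takes polynomial time and needs only a few fixed patterns of rules~\cite{CPV05}.

These results identify one normal form, and they raise the problem of identifying all of them. Let us call any set of formulas a {\em format}. A program of that format consists of instances of its formulas, obtained by substituting atoms for atoms. The format is {\em complete} if every finite theory can be replaced, in every context, by one of its programs, where auxiliary atoms are hidden from the context. At the other extreme, the format is {\em coherent} if each of its programs has an answer set, so that it cannot even express $\bot$.

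In classical logic, problems of this kind have effective solutions. Post~\cite{Pos41} characterized the complete sets of connectives. Schaefer~\cite{Sch78} studied formats in exactly the above sense, and gave simple tests for their expressive power and their complexity. Definability by conjunction and hidden variables is decidable over every finite set of truth values~\cite{Gei68}. Effective classifications in the style of Schaefer also exist for nonmonotonic formalisms such as default logic~\cite{CHS07} and abduction~\cite{NZ08}. For answer sets, Truszczy\'nski~\cite{Tru11} classified the complexity of the classes given by the numbers of literals in the head and body of a rule. He also observed that Schaefer's method does not seem to carry over, because the semantics is nonmonotonic.

To see the difficulty, consider the format with the single formula
\[
K(a,b)\;=\;(\neg a\to b)\wedge(a\vee b\vee\neg b).
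\]
Each of its programs with at most two atoms has an answer set, but
\[
K(a,b),\qquad K(b,c),\qquad K(c,a)
\]
has none. An unsatisfiable classical theory stays unsatisfiable when atoms are identified. Here, identifying atoms may create an answer set, so there is no evident limit on how far one must look for a program without one. We show that there is no computable limit, and in fact that:
\begin{quote}
no algorithm separates the complete formats from the coherent ones.
\end{quote}
This holds already for formats consisting of one formula. Deciding the existence of an answer set is $\Sigma_2^P$-complete for a finite complete format and trivial for a coherent one. So Equilibrium Logic has no decidable completeness criterion for formats and, unless $\mathrm{P}=\mathrm{NP}$, no effective counterpart of Schaefer's dichotomy theorem.

Our second result is that constraints restore the classical picture. A format that expresses all constraints is complete if and only if it violates each of seven closure conditions, and none of the seven is redundant. Two of them are familiar: closure under here-intersection and under here-union, which distinguish normal~\cite{EFPTW13} and dual-normal~\cite{FTW15} programs among disjunctive ones. Earlier work on translatability, such as~\cite{Jan06,EFPTW13}, compares particular classes of programs, whereas the criterion covers all formats with constraints.

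Section~\ref{sec:prelim} fixes the definitions and states the two theorems. Section~\ref{sec:tilings} proves the first by a reduction from the domino problem. Section~\ref{sec:seven} proves the second, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

Formulas are built from atoms with $\bot,\wedge,\vee,\to$, and $\neg$, $\top$, $\iff$ are the usual abbreviations. A theory is a set of formulas, and we identify a finite theory with its conjunction. The word {\em model} always means a set of atoms that is a classical model.

\subsection{Logic of here-and-there}

For sets of atoms $X\subseteq Y$, the pair $(X,Y)$ satisfies an atom $a$ if $a\in X$. The connectives $\bot,\wedge,\vee$ are treated as usual. The pair satisfies $F\to G$ if $Y$ is a model of $F\to G$ and, in case it satisfies $F$, it also satisfies $G$. For a model $Y$ of a theory $T$, put
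\[
\UF_T(Y)=\{U\subseteq Y \mid (Y\setminus U,\,Y)\models T\}.
\]
The members of this family are the {\em unfounded sets} of $T$ at $Y$ (cf.~\cite{Lee05}). The family always contains $\emptyset$, and $Y$ is an {\em answer set} of $T$ if it contains nothing else. A set is unfounded for a union of theories iff it is unfounded for each of them.

Two theories are {\em strongly equivalent} if they have the same answer sets after any theory is added to both. By~\cite{LPV01}, this means that they have the same models and the same unfounded sets. The countermodel construction of~\cite[Theorem~2]{CF07} shows that these data are arbitrary.

\begin{property}\label{p:any}
Let $V$ be a finite set of atoms. Choose any collection of sets $Y\subseteq V$ and, for each of them, any family of subsets of $Y$ that contains $\emptyset$. Some logic program over $V$ has exactly these models within $V$, and these families of unfounded sets.
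\end{property}

\subsection{Rule formats}

A {\em format} is a set $\Gamma$ of formulas. By Property~\ref{p:any}, each of them can be written as a finite set of disjunctive rules with negation in the head. An {\em instance} of a formula results from substituting atoms, not necessarily distinct, for its atoms. The constants $\top$ and $\bot$ may not be substituted. A {\em $\Gamma$-program} is a finite set of instances of members of $\Gamma$. We regard each instance as given together with its substitution.

\begin{define}
Let $T$ and $\Pi$ be finite theories, and call {\em hidden} the atoms of $\Pi$ that do not occur in $T$. We say that $\Pi$ {\em expresses} $T$ if, for every theory $T'$ without hidden atoms, deleting the hidden atoms from the answer sets of $\Pi\cup T'$ yields exactly the answer sets of $T\cup T'$.

A format $\Gamma$ {\em expresses} $T$ if some $\Gamma$-program does. It is {\em complete} if it expresses every finite theory, and {\em coherent} if every $\Gamma$-program has an answer set.
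\end{define}

This is strong equivalence with projection, as studied in~\cite{ETW05,ACF19}. The next lemma is a special case of the characterizations given there, and we include its short proof. Let $V$ be the set of atoms of $T$. A {\em witness} is a model $Z$ of $\Pi$, over $V$ and the hidden atoms, at which no nonempty set of hidden atoms is unfounded. Its {\em trace} is $\tr(Z)=\{U\cap V\mid U\in\UF_\Pi(Z)\}$.

\begin{lemma}\label{l:witness}
$\Pi$ expresses $T$ iff
\begin{enumerate}
\item[i)] for every witness $Z$, the set $Z\cap V$ is a model of $T$ and $\tr(Z)\supseteq\UF_T(Z\cap V)$, and
\item[ii)] every model $Y\subseteq V$ of $T$ equals $Z\cap V$ for a witness $Z$ with $\tr(Z)=\UF_T(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a model of $T'$ without hidden atoms. It extends by hidden atoms to an answer set of $\Pi\cup T'$ iff there is a witness $Z$ with $Z\cap V=Y\cap V$ such that no nonempty $U\in\UF_{T'}(Y)$ has $U\cap V\in\tr(Z)$. It is an answer set of $T\cup T'$ iff it is a model of $T$ and no nonempty $U\in\UF_{T'}(Y)$ has $U\cap V\in\UF_T(Y\cap V)$. So the conditions are sufficient.

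For the converse, Property~\ref{p:any} provides a theory $T'$ over $V$ with any prescribed nonempty unfounded sets at a given $Y\subseteq V$. For a witness $Z$ and $Y=Z\cap V$, prescribing the subsets of $Y$ outside $\tr(Z)$ gives i). For a model $Y$ of $T$, prescribing those outside $\UF_T(Y)$ gives a witness with $\tr(Z)\subseteq\UF_T(Y)$, and equality follows from i).
\end{proof}

If hidden atoms are renamed apart, expression is transitive and compatible with unions of theories. By Lemma~\ref{l:witness}, it is also preserved by substitutions on $V$. Thus a formula that has been expressed can be used as if it belonged to the format. Moreover, a theory with at most one witness above each $Y\subseteq V$ expresses the formula whose unfounded sets are given by the traces. We use these facts without further mention.

The following lemma is the labelling translation of~\cite{CPV05}.

\begin{lemma}\label{l:basis}
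The format
\[
\Gamma_0=\{\,p,\quad \neg p,\quad p\iff(q\wedge r),\quad p\iff(q\vee r),\quad p\iff(q\to r)\,\}
\]
is complete. For every complete format $\Gamma$, a $\Gamma$-program expressing a given finite theory can be computed in polynomial time.
\end{lemma}

\begin{proof}
Name every nonatomic subformula of $T$ by a hidden atom, and define that atom by an instance of one of the last four formulas. Add the names of the members of $T$ as facts. Each pair $(X,Y)$ over $V$ has exactly one extension satisfying the definitions. Its second component depends only on $Y$, and its two components coincide if $X=Y$. So Lemma~\ref{l:witness} applies. For the second claim, replace each instance by a copy of one of five fixed $\Gamma$-programs.
\end{proof}

We can now state the results.

\begin{theorem}[Main result]\label{th:main}
No decidable set of formulas contains every $F$ for which $\{F\}$ is complete and no $F$ for which $\{F\}$ is coherent. In particular, completeness and coherence are both undecidable, already for formats with one formula.
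\end{theorem}

A {\em constraint} is a formula of the form $\neg G$. A formula $F$ satisfies one of the conditions below if, for all models $Y,Y'$ of $F$ and all $U,U'\in\UF_F(Y)$, the displayed set belongs to $\UF_F(Y)$:
\[
\begin{array}{llll}
\text{(C1)}\ \ Y\qquad\quad & \text{(C2)}\ \ Y\setminus Y'\qquad & \text{(C3)}\ \ U\cup U'\qquad & \text{(C4)}\ \ U\cap U'\\[2pt]
\text{(C5)}\ \ U\mathbin{\triangle}U'\qquad & \text{(C6)}\ \ U\setminus Y' & \text{(C7)}\ \ U\cap Y'.
\end{array}
\]
Here $\triangle$ is symmetric difference.

\begin{theorem}\label{th:seven}
A format that expresses all constraints is complete iff each of {\rm (C1)--(C7)} fails for at least one of its members. None of the seven conditions can be omitted.
\end{theorem}

\section{Proving Theorem~\ref{th:main} by using tilings}
\label{sec:tilings}

A {\em domino system} $D$ is a finite set of tiles with two binary relations $R_1,R_2$. Let $e_1=(1,0)$ and $e_2=(0,1)$. A {\em tiling} is a map $t$ from $\mathbb{Z}^2$ to tiles with $(t(u),t(u+e_d))\in R_d$ for all $u$ and $d=1,2$. It is {\em periodic} if it is invariant under translation by $ne_1$ and $ne_2$ for some $n>0$. We use the theorem of Gurevich and Koryakov~\cite{GK72} (see also~\cite{BGG97}): no decidable set contains all domino systems that have a periodic tiling and none of those that have no tiling.

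From $D$ we shall compute a format that is complete if $D$ has a periodic tiling, and coherent if $D$ has no tiling. The second requirement is the hard one, since it concerns all programs, including those whose instances share atoms in unintended ways. We meet it in three stages. {\em Probes} detect a defect in an alleged tiling. {\em Switches} combine such defects into an answer set, provided that the program is suitably layered. {\em Flags} remove that proviso.

The construction uses the following notation, where $\varphi$ is any formula:
\[
\begin{array}{lcl}
\text{require }\varphi & \text{stands for} & \neg\neg\varphi,\\
\supp a\ \text{ if }\varphi & \text{stands for} & \neg\neg\varphi\to(a\vee\neg a),\\
b\supp a\ \text{ if }\varphi & \text{stands for} & (b\wedge\neg\neg\varphi)\to(a\vee\neg a).
\end{array}
\]
The first kind of formula is a {\em requirement}, the other two are {\em support rules}, and a conjunction of such formulas is a {\em support formula}. We omit the condition $\varphi$ when it is $\top$. We write $\link(S)$ for the rules $b\supp a$ with $a,b\in S$. To put a support formula {\em under} $\psi$ is to replace each condition $\varphi$ by $\psi\wedge\varphi$ and each required $\varphi$ by $\psi\to\varphi$. A fact $a$ is strongly equivalent to ``require $a$'' together with $\supp a$.

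Given a set $Y$, the support rules whose conditions hold in $Y$ define a directed graph on $Y$. A rule $b\supp a$ with $a,b\in Y$ gives an arc from $b$ to $a$, and a rule $\supp a$ with $a\in Y$ makes $a$ a {\em root}. An atom is {\em reachable} if there is a path to it from a root. If $Y$ meets the requirements, then $(X,Y)$ satisfies the formula exactly when $X$ contains the roots and is closed under arcs. Hence:

\begin{property}\label{p:reach}
$Y$ is an answer set of a support formula iff it meets the requirements and all its atoms are reachable.
\end{property}

\subsection{Probes}

A {\em probe} is a support formula over a nonempty list of {\em data} atoms and a special atom $\ok$, such that $\ok$ occurs only as the head of support rules and the empty set meets the requirements. In an instance of a probe, $\ok$ is left unchanged and is not substituted for a data atom. A {\em certificate} for a finite set $\Sigma$ of such instances is a set $A$ of data atoms of $\Sigma$ that meets the requirements and makes $\ok$ reachable in the graph on $A\cup\{\ok\}$.

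\begin{lemma}\label{l:probe}
From $D$ one can compute finitely many probes, all with the same data atoms, such that:
\begin{enumerate}
\item[i)] if $D$ has no tiling, then every nonempty finite set of their instances has a certificate;
\item[ii)] if $D$ has a periodic tiling, then some nonempty finite set of their instances has none.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the usual description of a grid by two commuting relations. A {\em label} is a pair $(t,\pi)$ of a tile and a {\em parity} $\pi\in\mathbb{Z}_2^2$. There is one probe for each direction $d$, each $(t,t')\in R_d$ and each $\pi$. Its data atoms are $x$, $y$ and the {\em selectors} $c_1,\dots,c_m$. We view it as a $d$-edge from the end $x$, labelled $(t,\pi)$, to the end $y$, labelled $(t',\pi+e_d)$. It takes part in the following tests.
\begin{itemize}
\item {\em The test for a label $\lambda$.} For each end $u\in\{x,y\}$, include $\supp u$ if $u$ has label $\lambda$, and $u\supp\ok$ otherwise.
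\item {\em The test for a direction $d'$.} Include ``$\supp\ok$ if $x\vee y$''. If $d=d'$, require $\neg x$.
\item {\em The test for a parity $\rho$.} If $(d,\pi)$ is $(2,\rho)$ or $(1,\rho+e_2)$, require $x\to y$. If it is $(1,\rho)$, include ``$\supp y$ if $x$''. If it is $(2,\rho+e_1)$, include ``$x\supp\ok$ if $\neg y$''.
\end{itemize}
Number the tests $1,\dots,m-1$; this defines $m$. The probe contains test $i$ under the condition that $c_i$ is the only true selector. In addition, for each $j=1,\dots,m$, under the condition that the true selectors are exactly $c_j,\dots,c_m$, it contains
\begin{equation}\label{e:sep}
c_j\supp\ok,\qquad\qquad \supp a\quad\text{for all } a\in\{c_{j+1},\dots,c_m,x,y\}.
\end{equation}
These $2m-1$ conditions on the selectors exclude each other, and all are false in $\emptyset$.

i) Suppose that $\Sigma\ne\emptyset$ has no certificate. We first show, by induction on $j$, that an atom occurring in position $c_j$ of some instance occurs in no other position of any instance. Let $A$ contain all data atoms except those in positions $c_1,\dots,c_{j-1}$. By the induction hypothesis, exactly the rules~(\ref{e:sep}) are in force in every instance. An atom in position $c_j$ that also occurred in another position would be a root with an arc to $\ok$, and $A$ would be a certificate.

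Call the atoms in positions $x$ and $y$ {\em vertices}. By what we have just shown, we can run any one test in all instances at once, with any set $B$ of true vertices.

The label tests, with all vertices true, show that each vertex has only one label. The test for direction $d$, with $B=\{u\}$, shows that every vertex $u$ has an outgoing $d$-edge. Now suppose that a 1-edge from $u$ to $u'$ is followed by a 2-edge from $u'$ to $u''$. Let $B_1$ be the set of 2-successors of $u$, and $B_2$ the set of 1-successors of members of $B_1$. Run the test for the parity of $u$ with $B=\{u,u'\}\cup B_1\cup B_2$. The sets $\{u\}$, $\{u'\}$, $B_1$, $B_2$ have four different parities, so the requirements are met. Since $u'$ is a root and there is no certificate, $u''\in B$. By parity, $u''\in B_2$. Thus $u''$ can also be reached from $u$ by a 2-edge followed by a 1-edge.

Take a path of $n$ 1-edges followed by $n$ 2-edges as the bottom and right sides of a square. The property just proved fills the square cell by cell, starting at the bottom right corner. The labels give a correct tiling of the square. As $n$ is arbitrary, $D$ has a tiling by compactness.

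ii) A periodic tiling induces a labelling of a torus $\mathbb{Z}_n^2$ with $n$ even. Let $\Sigma$ consist of the edges of this torus, all with the same distinct selectors $c_1,\dots,c_m$. A set $A$ puts in force at most one test or one group~(\ref{e:sep}). In~(\ref{e:sep}), the atom $c_j$ is not reachable. In the test for $\lambda$, only vertices labelled $\lambda$ are reachable, and they have no arc to $\ok$. In a direction test, the requirements make all vertices false. In the test for $\rho$, a root has the form $u+e_1$ with $u$ true and of parity $\rho$. The requirements then make $u+e_1+e_2$ true, so that root has no arc to $\ok$.
\end{proof}

\subsection{Switches}

A certificate makes one atom reachable, while an answer set must account for all instances together. Different parts of a program may need conflicting certificates on shared atoms. We therefore give each instance a second mode, in which it ignores its probe and only passes reachability on.

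For each probe of Lemma~\ref{l:probe}, with set of data atoms $\mathbf{x}$, take two new {\em switch} atoms $g,g'$ and form the conjunction of:
\begin{itemize}
\item require $g\vee g'$;
\item $g\supp a$ and $g'\supp a$, for all $a\in\mathbf{x}$;
\item under $g\wedge g'$: $\link(\mathbf{x}\cup\{g,g'\})$;
\item under $\neg(g\wedge g')$: the probe, with each rule for $\ok$ replaced by two copies, one for $g$ and one for $g'$.
\end{itemize}
Let $\Lambda_1$ be the format of these formulas. An instance is {\em open} in $Y$ if both its switches are true. In that case its requirements are met, and each of its true atoms has an arc to all the others.

\begin{define}
Let the formulas of a format have a common set of atoms, and let $P,Q$ be disjoint nonempty subsets of it. Write $P(I)$ and $Q(I)$ for the sets of atoms substituted for them in an instance $I$. A program is {\em $(P,Q)$-layered} if its atoms can be given integer levels so that, in each instance $I$, all atoms of $P(I)$ have one level and all atoms of $Q(I)$ have one strictly greater level.
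\end{define}

As in~\cite{AFW14}, a program is {\em super-coherent} if it has an answer set whatever finite set of facts is added to it.

\begin{lemma}\label{l:switch}
\begin{enumerate}
\item[i)] If $D$ has no tiling, then every $(\mathbf{x},\{g,g'\})$-layered $\Lambda_1$-program in which each instance has two distinct switches is super-coherent.
\item[ii)] If $D$ has a periodic tiling, then some $\Lambda_1$-program is both $(\mathbf{x},\{g,g'\})$-layered and $(\{g\},\{g'\})$-layered, and has no answer set.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Split the program into connected parts with no atoms in common. If an added fact is an atom of some part, make all atoms of that part true. Its instances are then open and all its atoms are reachable. So it suffices to find an answer set when there are no facts.

Consider the undirected graph that joins the two switches of each instance, and call its connected components {\em clusters}. A cluster has at least two atoms, all of the same level. List the clusters $C_1,C_2,\dots$ by nondecreasing level, and let $\Pi_i$ consist of the instances with switches in $C_1\cup\dots\cup C_i$. No atom of $C_i$ occurs in $\Pi_{i-1}$: the switches of $\Pi_{i-1}$ lie in other clusters, and its data atoms have lower levels. Starting from the empty program, we turn an answer set $Y$ of $\Pi_{i-1}$ into an answer set $Y'$ of $\Pi_i$. Call the instances of $\Pi_{i-1}$ {\em old}, and the other instances of $\Pi_i$ {\em new}.

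If some new instance has a data atom in $Y$, take $Y'=Y\cup C_i$. The old instances are unaffected and the new ones are open, so all of $C_i$ is reachable from that atom.

Otherwise, choose $v\in C_i$ such that $C_i\setminus\{v\}$ is connected, for example a leaf of a spanning tree. Among the instances having $v$ as a switch, let $\Sigma$ be the set of those whose data atoms have the greatest level, say $l$. By Lemma~\ref{l:probe}, the corresponding instances of probes have a certificate $A$. Let $N$ be the least set that contains $A$ and has the following property: if an old instance has a data atom in $N$ and a switch outside $Y$, then that switch is in $N$. The set $N$ is disjoint from $Y$ and from $C_i$, and all atoms of $N\setminus A$ have level greater than $l$. Put
\[
Y'=Y\cup N\cup(C_i\setminus\{v\}).
\]

We check the requirements. The true data atoms of $\Sigma$ are exactly those of $A$. The other instances with switch $v$ have data of level below $l$, all false. The remaining new instances are open. An old instance that contains an atom of $N$ is open: at most one of its switches was outside $Y$, and such a switch belongs to $N$. All other old instances are unaffected. So the requirements are met.

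We check reachability. Since $A$ is a certificate, a neighbour of $v$ in $C_i$ is reachable. The open new instances then make all of $C_i\setminus\{v\}$ reachable, and the rules from switches to data make $A$ reachable. The open old instances extend this to $N$, by induction on its definition. Hence every true atom of an old instance that meets $N$ is reachable. The other old instances keep their roots and arcs. By induction along the paths that existed for $Y$, every atom of $Y$ is still reachable.

ii) Take $\Sigma$ from Lemma~\ref{l:probe}~ii), and give all its instances the same two fresh switches $g,g'$. The program is layered in both senses. An answer set would contain a switch. It cannot contain both, as there would be no root. If it contains just one, a shortest path from a root to that switch uses only rules of the probes. Then the true data atoms form a certificate, which is impossible.
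\end{proof}

\subsection{Flags}

Let $\Lambda$ be a format of support formulas with a common set of atoms $\mathbf{z}$, and let $P,Q\subseteq\mathbf{z}$ be disjoint and nonempty. Assume:
\begin{itemize}
\item[(L)] in the graph that any member of $\Lambda$ defines on the whole of $\mathbf{z}$, each atom is a root or has an arc from every atom of $P\cup Q$.
\end{itemize}
For $F\in\Lambda$, take two new {\em flag} atoms $h,k$, and let $F^*$ be the conjunction of:
\begin{itemize}
\item under $\neg h\wedge\neg k$: $F$;
\item under $h\wedge\neg k$: $\link(P)$, $\link(Q)$, and ``$\supp q$ if $\bigvee P$'' for all $q\in Q$;
\item under $k$: $\link(\mathbf{z})$;
\item ``$\supp k$ if $\bigvee\mathbf{z}$'' and ``$\supp h$ if $k\vee\bigvee\mathbf{z}$''.
\end{itemize}
Let $\Lambda^*=\{F^*\mid F\in\Lambda\}$. In an instance $I$ of $F^*$, the flags are written $h(I),k(I)$, and the atoms substituted for $\mathbf{z}$ are its {\em inner} atoms. The instance is {\em active} if both flags are false. Only active instances can violate a requirement.

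\begin{lemma}\label{l:flag}
\begin{enumerate}
\item[i)] Let $\Pi^*$ be a $\Lambda^*$-program, and let $\Pi$ be the $\Lambda$-program with the same substitutions for $\mathbf{z}$. If every $(P,Q)$-layered subset of $\Pi$ is super-coherent, then so is $\Pi^*$.
\item[ii)] If a $(P,Q)$-layered $\Lambda$-program has no answer set, then neither has the $\Lambda^*$-program obtained by giving all its instances the same two fresh flags.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $\Phi$ be the set of added facts. We use two partitions of the atoms of $\Pi^*\cup\Phi$.

The {\em blocks} form the finest partition that splits none of the sets $P(I)$ and $Q(I)$. Each instance $I$ gives an edge from the block of $P(I)$ to the block of $Q(I)$. Call $I$ {\em cyclic} if both ends of this edge lie in the same strongly connected component, and put
\[
H=\{h(I)\mid I\text{ is cyclic}\}.
\]
Numbering these components in topological order shows that the noncyclic instances come from a $(P,Q)$-layered subset of $\Pi$.

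The {\em regions} form the finest partition that keeps the inner atoms of each instance together. We say that the instance {\em belongs} to that region. It gives edges from its region to the regions of its two flags. Each strongly connected component of blocks lies within one region.

We define an answer set $Y\supseteq\Phi\cup H$ region by region. First make true all atoms of the regions that lie on a directed cycle, possibly a loop, or are accessible from one. The instances belonging to these regions have both flags true. So their flags are roots and their inner atoms are linked. Each of these regions contains a flag of such an instance, and therefore all its atoms are reachable.

The remaining regions form an acyclic graph, and we treat each after its successors. Thus, when we come to a region $M$, the flags of the instances belonging to $M$ already have their final values, and the cyclic ones among them have $h(I)$ true. Let $S$ be the set of atoms in those strongly connected components of blocks that contain the edge of a cyclic instance $I$ belonging to $M$ with $k(I)$ false. Let $S^+$ be $S$ together with the inner atoms of all active instances $J$ for which $P(J)\cup Q(J)$ meets $S$.

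We claim that if all atoms of $S^+$ are true, then all are reachable. For an instance $I$ as in the definition of $S$, the atoms of $Q(I)$ are roots. Next, let $J$ be any instance with $P(J)\subseteq S$. If one atom of $P(J)$ is reachable, then all are: this follows from (L) if $J$ is active, and from the link rules otherwise. The same holds for $Q(J)$. So reachability spreads through each block contained in $S$. It also crosses the edge of each cyclic instance $J$ between such blocks. Indeed, $h(J)$ is true, so either $k(J)$ is false and $Q(J)$ consists of roots, or $k(J)$ is true and the inner atoms are linked. Thus $S$ is reachable, and (L) extends this to $S^+$.

The active instances belonging to $M$ are noncyclic. By hypothesis, the corresponding subset of $\Pi$ has an answer set together with the facts
\[
S^+\cup\big(M\cap(\Phi\cup H)\big).
\]
Let $Y\cap M$ be this answer set.

When all regions have been treated, $Y$ meets the requirements. To see that all its atoms are reachable, it only remains to justify the use of $H$ as a set of facts. Let $I$ be cyclic. If $k(I)$ is true, then $h(I)$ is a root. Otherwise $P(I)\subseteq S$ for the region of $I$, so an inner atom of $I$ is true, and again $h(I)$ is a root.

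ii) An answer set with both flags false would be an answer set of the given program. Suppose that a flag is true. No arc leaves a flag. If $k$ is true, no inner atom is a root. If only $h$ is true, arcs preserve levels, and an inner root needs a true inner atom of lower level, so a true inner atom of least level is not reachable. In both cases, all inner atoms must be false. Then $k$ is not a root, so it is false. But then $h$ is not a root either, a contradiction.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Lambda_2=\Lambda_1^*$, formed with $(P,Q)=(\mathbf{x},\{g,g'\})$. Let $\Lambda_3=\Lambda_2^*$, formed with $(P,Q)=(\{g\},\{g'\})$ and a second pair of flags. Condition (L) holds both times: when all atoms are true, $\mathbf{x}\cup\{g,g'\}$ is linked and the flags are roots. For $G\in\Gamma_0$ and a new atom $z$, let
\[
\widehat G\;=\;(\neg z\to G)\wedge\bigwedge_{a}\big(\neg\neg z\to(a\vee\neg a)\big),
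\]
where $a$ ranges over $z$ and the atoms of $G$. Define
\[
\Gamma_D=\Lambda_3\cup\{\widehat G\mid G\in\Gamma_0\}\cup\{p\}.
\]

{\em If $D$ has no tiling, then $\Gamma_D$ is coherent.} By part i) of Lemmas~\ref{l:switch} and~\ref{l:flag}, every $\Lambda_2$-program in which each instance has distinct switches is super-coherent. This includes all $(\{g\},\{g'\})$-layered $\Lambda_2$-programs. By Lemma~\ref{l:flag}~i) again, every $\Lambda_3$-program is super-coherent. Given a $\Gamma_D$-program, replace each instance of a formula $\widehat G$ by facts for all its atoms, and take an answer set $Y$ of the result. A pair $(X,Y)$ satisfies the replaced instance iff it satisfies those facts. So $Y$ is an answer set of the given program.

{\em If $D$ has a periodic tiling, then $\Gamma_D$ is complete.} By Lemma~\ref{l:switch}~ii) and two applications of Lemma~\ref{l:flag}~ii), some $\Lambda_3$-program has no answer set. It acquires one if all its atoms are added as facts. Adding them one at a time, we find a $\Gamma_D$-program $\Pi$ without answer sets and an atom $a$ such that $\Pi\cup\{a\}$ has an answer set. Hide all atoms except $a$. That answer set is a witness. No witness is an answer set of $\Pi$, so every witness contains $a$ and has trace $\{\emptyset,\{a\}\}$. Hence $\Pi$ expresses $\neg\neg a$.

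Next take a member of $\Lambda_3$. Substitute $t$ and $z$ for its second pair of flags $h$ and $k$, and $a$ for all its other atoms. Add $t$ and $\neg\neg a$, and hide $t$ and $a$. At the model $\{t,a\}$ both atoms are roots, whereas at $\{t,a,z\}$ the set $\{a\}$ is unfounded. So the only witness is $\{t,a\}$, and we have expressed $\neg z$. Finally, $\widehat G\wedge\neg z$ expresses $G$ for each $G\in\Gamma_0$, and Lemma~\ref{l:basis} gives completeness.

It remains to pass to one formula. Let $F_D$ be the conjunction of the members of $\Gamma_D$, with their atoms renamed apart. Every instance of $F_D$ is the conjunction of a $\Gamma_D$-program, so coherence carries over. Every member of $\Gamma_D$ is true when all its atoms are true, and one member is a fact. So substituting $p$ for all atoms of $F_D$ yields a formula strongly equivalent to $p$. Any other member $G$ is expressed by keeping its conjunct and substituting one hidden atom $t$ everywhere else, which yields $G\wedge t$. So completeness carries over too. A decidable set as in the theorem would now separate the domino systems with a periodic tiling from those with no tiling.
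\end{proof}

\begin{corollary}\label{c:cons}
\begin{enumerate}
\item[i)] No computable function of $F$ bounds the number of hidden atoms needed to express $\bot$ in a complete format $\{F\}$.
\item[ii)] If $\mathrm{P}\ne\mathrm{NP}$, it is undecidable, given $F$, whether the existence of an answer set for $\{F\}$-programs can be decided in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Up to renaming, there are finitely many $\{F\}$-programs within a given bound on the atoms. Searching them for one without answer sets would separate the complete formats from the coherent ones.

ii) The problem is trivial if $\{F\}$ is coherent. If $\{F\}$ is complete, it is $\Sigma_2^P$-complete, by Lemma~\ref{l:basis} and the corresponding result for arbitrary theories~\cite{EG95,PTW09}. Now apply Theorem~\ref{th:main}.
\end{proof}

\section{Proving Theorem~\ref{th:seven} by using unfounded sets}
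\label{sec:seven}

With constraints available, we can discard all models of a formula except the one or two that we wish to use. This is what makes a criterion possible. Note that a constraint makes every subset of each of its models unfounded, so it satisfies (C1)--(C7).

\begin{lemma}\label{l:closed}
If all members of a format satisfy one fixed condition among {\rm (C1)--(C7)}, then so does every theory that the format expresses.
\end{lemma}

\begin{proof}
Each condition applies a Boolean operation to $Y,Y',U,U'$. These operations commute with preimages under a substitution. So the condition holds for instances, and then for sets of instances. Suppose that such a set $\Pi$ expresses $T$. Given models $Y,Y'$ of $T$, choose witnesses $Z,Z'$ by Lemma~\ref{l:witness}~ii), and extend $U,U'\in\UF_T(Y)$ by hidden atoms to members of $\UF_\Pi(Z)$. Applying the operation to these four sets gives a member of $\UF_\Pi(Z)$. Its intersection with $V$ is the required set, and it lies in $\tr(Z)=\UF_T(Y)$.
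\end{proof}

In the next three lemmas, $\Gamma$ expresses all constraints, and each of the seven conditions fails for some member of $\Gamma$.

\begin{lemma}\label{l:unary}
$\Gamma$ expresses $a$ and $a\vee\neg a$.
\end{lemma}

\begin{proof}
A hidden atom $o$ with the constraint $\neg o$ lets us substitute $\bot$ for atoms. Take a failure of (C1) at $Y$. Substitute $a$ for the atoms in $Y$ and $\bot$ for the others, and require $a$. The result is strongly equivalent to $a$. From now on we can therefore substitute $\top$ as well.

Take a failure of (C2) at $Y,Y'$. Substitute $a$ for $Y\setminus Y'$, $b$ for $Y'\setminus Y$, $\top$ for $Y\cap Y'$, and $\bot$ for the rest. Require that exactly one of $a,b$ is true. The resulting formula $G(a,b)$ has the models $\{a\}$ and $\{b\}$, and no nonempty unfounded set at $\{a\}$. Hiding $b$ in $G(a,b)\wedge G(b,a)$ gives $a\vee\neg a$.
\end{proof}

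For a family $\mathcal{R}$ of subsets of $V$ with $\emptyset\in\mathcal{R}$, let $[\mathcal{R}]$ be the formula whose only model is $V$ and whose unfounded sets are the members of $\mathcal{R}$. We describe $\mathcal{R}$ as a relation on bits, where the bit of an atom is $1$ if the atom is in the set.

\begin{lemma}\label{l:forced}
$\Gamma$ expresses every formula $[\mathcal{R}]$.
\end{lemma}

\begin{proof}
Call $\mathcal{R}$ available if $[\mathcal{R}]$ is expressed. Available relations can be conjoined, and a fact sets a bit to $0$. We may also hide bits, provided that they must be $0$ whenever all visible bits are $0$.

Take a failure of (C3), (C4) or (C5) at $Y,U,U'$. Substitute $a,b,c$ for $U\setminus U'$, $U'\setminus U$, $U\cap U'$, then $\top$ for the rest of $Y$ and $\bot$ outside $Y$. Require $a\wedge b\wedge c$. We obtain a relation on $(a,b,c)$ that contains $000$, $101$ and $011$, and omits $111$, $001$ or $110$, respectively. Conjoin these three relations and their copies with $a,b$ exchanged. The result is $\{000,101,011\}$, possibly with both $100$ and $010$ added. In the latter case, setting $b=0$ gives the relation $c\le a$, and imposing $a\le c$ and $b\le c$ removes the two extra tuples. So the equation $c=a+b$, read over the integers, is available.

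Hiding $b$ in it gives $a\le c$, and hiding $c$ gives $ab=0$. Further,
\[
\begin{array}{lcl}
c\le\max(a,b) & \text{is obtained from} & c=a'+b',\quad a'\le a,\quad b'\le b,\\
\min(a,b)\le c & \text{is obtained from} & a=a'+a'',\quad a'b=0,\quad a''\le c,
\end{array}
\]
by hiding the primed bits. Hence $c=\max(a,b)$ and $c=\min(a,b)$ are available. Using hidden bits for intermediate values, so is every inequality
\[
\min(a_1,\dots,a_i)\le\max(0,b_1,\dots,b_j)\qquad(i\ge1,\ j\ge0).
\]
In all these steps the hidden bits vanish with the visible ones. Each nonzero tuple is the only violation of such an inequality, so every $\mathcal{R}$ is a conjunction of them.
\end{proof}

Let $E(q,r)$ be the formula with models $\{r\}$ and $\{q,r\}$ whose only nonempty unfounded set is $\{q,r\}$. For a formula $\varphi$ not containing $r$, let $S_\varphi(r)$ be $\neg\neg r\wedge(\neg\neg\varphi\to r)$.

\begin{lemma}\label{l:bridge}
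$\Gamma$ expresses $E(q,r)$ and every $S_\varphi(r)$.
\end{lemma}

\begin{proof}
Take a failure of (C6) or (C7) at $Y,Y',U$. Substitute $q$ for $U\setminus Y'$, $r$ for $U\cap Y'$, $p$ for $Y\setminus(U\cup Y')$ and $p'$ for $Y'\setminus Y$. Substitute $\top$ for the rest of $Y\cap Y'$ and $\bot$ for all remaining atoms. Add $p\vee\neg p$ and $p'\vee\neg p'$, require $r\wedge(p\iff q)\wedge(p'\iff\neg q)$, and hide $p,p'$. We obtain a formula with models $\{r\}$ and $\{q,r\}$. At the latter, $\{q,r\}$ is unfounded, while $\{q\}$ is not in the case of (C6), and $\{r\}$ is not in the case of (C7). So the conjunction $E'(q,r)$ of the two formulas agrees with $E(q,r)$, except that $\{r\}$ may be unfounded at the model $\{r\}$.

If it is, add $q\vee\neg q$ to $E'(q,r)$ and require $q\iff\varphi$. If it is not, just require $q\iff\neg\varphi$. In both cases, $r$ can belong to an unfounded set exactly when $\varphi$ is false, and hiding $q$ gives $S_\varphi(r)$. Finally, $E(q,r)$ is strongly equivalent to $E'(q,r)\wedge S_{\neg q}(r)$.
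\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seven}]
Suppose that all seven conditions fail, and let $T$ be a finite theory over $V$. For each $q\in V$ take a hidden atom $r_q$ and the formula $E(q,r_q)$. Require $T$. For each model $Y\subseteq V$ of $T$, let $\varphi_Y$ be the conjunction of literals over $V$ that describes $Y$. Take a hidden atom $s_Y$, and add $S_{\varphi_Y}(s_Y)$ and $[\mathcal{R}_Y]$, where, writing $r_U=\{r_q\mid q\in U\}$,
\[
\mathcal{R}_Y=\{r_U\mid U\in\UF_T(Y)\}\;\cup\;\{r_U\cup\{s_Y\}\mid \emptyset\ne U\subseteq V\}.
\]
The models of this theory are the models $Y$ of $T$ extended by all hidden atoms. Consider an unfounded set at such a model, with visible part $U$. Its atoms of the form $r_q$ are exactly those of $r_U$, and it omits $s_Y$. So $U\in\UF_T(Y)$. If $U=\emptyset$, it contains no $s_{Y'}$ either, so the model is a witness. Conversely, each nonempty $U\in\UF_T(Y)$ becomes unfounded when we add $r_U$ and all $s_{Y'}$ with $Y'\ne Y$. By Lemma~\ref{l:witness}, we have expressed $T$.

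For the remaining claims, inspection of the unfounded sets shows that each format below satisfies the condition written next to it and violates the other six:
\[
\begin{array}{ll@{\qquad}ll}
\text{(C1)} & \{(a\wedge b)\to(c\vee d)\} & \text{(C5)} & \{a\vee\neg a,\ [c=a\oplus b],\ E(q,r)\}\\
\text{(C2)} & \{[c=a+b],\ (a\wedge b)\to c\} & \text{(C6)} & \{a\vee\neg a,\ [c=a+b],\ a\to b\}\\
\text{(C3)} & \{a\vee\neg a,\ (a\wedge b)\to c\} & \text{(C7)} & \{a\vee\neg a,\ [c=a+b],\\
\text{(C4)} & \{a\vee\neg a,\ a\to(b\vee c)\} & & \phantom{\{}\neg\neg a\wedge(a\to(b\vee\neg b))\}.
\end{array}
\]
Here $\oplus$ is addition modulo $2$. In particular, each condition fails for some formula, so by Lemma~\ref{l:closed} it must fail in every complete format. The seven formats, with all constraints added, show that no condition can be omitted.
\end{proof}

For instance, $a\vee b$ violates (C1), (C2), (C3) and (C5), and $(a\wedge b)\to c$ violates (C4), (C6) and (C7). So these two rules, together with constraints, express every finite theory, and by Lemma~\ref{l:basis} they do so through a polynomial translation.

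\section{Conclusions}
\label{sec:conc}

The theorem of Cabalar and Ferraris gives one normal form for Equilibrium Logic. We have seen that, once hidden atoms are allowed, the normal forms cannot be recognized by an algorithm. The complete finite formats can be enumerated, by Lemmas~\ref{l:witness} and~\ref{l:basis}, but the incomplete ones cannot. Likewise, every decidable condition on formats that guarantees the existence of answer sets must miss some coherent format. In the presence of constraints, on the other hand, completeness is decided by examining the formulas of the format one at a time.

The main result resembles the theorem of Linial and Post~\cite{LP49} that one cannot decide whether a finite set of tautologies axiomatizes classical logic. That theorem concerns derivations in which arbitrary formulas are substituted for atoms. Here only atoms are substituted, and each formula is just a relation over three truth values. Ordinary definability is decidable for such relations~\cite{Gei68}, so the undecidability comes from the minimality condition on answer sets.

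Two questions remain. First, the two theorems leave a gap: we do not know whether completeness is decidable when $\top$ and $\bot$ may be substituted for atoms but arbitrary constraints are not given. Second, Corollary~\ref{c:cons} excludes an effective classification of all finite formats by complexity, assuming $\mathrm{P}\ne\mathrm{NP}$. It does not determine whether their answer set existence problems fall into finitely many degrees of complexity.

\begin{thebibliography}{99}

\bibitem{ACF19}
F.~Aguado, P.~Cabalar, J.~Fandinno, D.~Pearce, G.~P\'erez and C.~Vidal.
Forgetting auxiliary atoms in forks.
{\em Artificial Intelligence} 275, 2019.

\bibitem{AFW14}
M.~Alviano, W.~Faber and S.~Woltran.
Complexity of super-coherence problems in ASP.
{\em Theory and Practice of Logic Programming} 14(3), 2014.

\bibitem{BGG97}
E.~B\"orger, E.~Gr\"adel and Y.~Gurevich.
{\em The Classical Decision Problem}. Springer, 1997.

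\bibitem{CF07}
P.~Cabalar and P.~Ferraris.
Propositional theories are strongly equivalent to logic programs.
{\em Theory and Practice of Logic Programming} 7(6), 2007. arXiv:cs/0701095.

\bibitem{CPV05}
P.~Cabalar, D.~Pearce and A.~Valverde.
Reducing propositional theories in equilibrium logic to logic programs.
In {\em Proc.\ EPIA 2005}, LNCS 3808. Springer, 2005.

\bibitem{CHS07}
P.~Chapdelaine, M.~Hermann and I.~Schnoor.
Complexity of default logic on generalized conjunctive queries.
In {\em Proc.\ LPNMR}, 2007.

\bibitem{EFPTW13}
T.~Eiter, M.~Fink, J.~P\"uhrer, H.~Tompits and S.~Woltran.
Model-based recasting in answer-set programming.
{\em Journal of Applied Non-Classical Logics} 23(1--2), 2013.

\bibitem{EG95}
T.~Eiter and G.~Gottlob.
On the computational cost of disjunctive logic programming: propositional case.
{\em Annals of Mathematics and Artificial Intelligence} 15, 1995.

\bibitem{ETW05}
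T.~Eiter, H.~Tompits and S.~Woltran.
On solution correspondences in answer-set programming.
In {\em Proc.\ IJCAI}, 2005.

\bibitem{FTW15}
J.~K.~Fichte, M.~Truszczy\'nski and S.~Woltran.
Dual-normal logic programs -- the forgotten class.
{\em Theory and Practice of Logic Programming} 15(4--5), 2015. arXiv:1507.05388.

\bibitem{Gei68}
D.~Geiger.
Closed systems of functions and predicates.
{\em Pacific Journal of Mathematics} 27, 1968.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
In {\em Proc.\ ICLP/SLP}, 1988.

\bibitem{GK72}
Y.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
{\em Siberian Mathematical Journal} 13, 1972.

\bibitem{Jan06}
T.~Janhunen.
Some (in)translatability results for normal logic programs and propositional theories.
{\em Journal of Applied Non-Classical Logics} 16(1--2), 2006.

\bibitem{Lee05}
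J.~Lee.
A model-theoretic counterpart of loop formulas.
In {\em Proc.\ IJCAI}, 2005.

\bibitem{LPV01}
V.~Lifschitz, D.~Pearce and A.~Valverde.
Strongly equivalent logic programs.
{\em ACM Transactions on Computational Logic} 2(4), 2001.

\bibitem{LP49}
S.~Linial and E.~L.~Post.
Recursive unsolvability of the deducibility, Tarski's completeness and independence of axioms problems of propositional calculus (abstract).
{\em Bulletin of the American Mathematical Society} 55, 1949.

\bibitem{NZ08}
G.~Nordh and B.~Zanuttini.
What makes propositional abduction tractable.
{\em Artificial Intelligence} 172(10), 2008.

\bibitem{Pea97}
D.~Pearce.
A new logical characterisation of stable models and answer sets.
In {\em Non-Monotonic Extensions of Logic Programming}, LNCS 1216. Springer, 1997.

\bibitem{PTW09}
D.~Pearce, H.~Tompits and S.~Woltran.
Characterising equilibrium logic and nested logic programs: reductions and complexity.
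{\em Theory and Practice of Logic Programming} 9(5), 2009. arXiv:0906.2228.

\bibitem{Pos41}
E.~L.~Post.
{\em The Two-Valued Iterative Systems of Mathematical Logic}.
Princeton University Press, 1941.

\bibitem{Sch78}
T.~J.~Schaefer.
The complexity of satisfiability problems.
In {\em Proc.\ STOC}, 1978.

\bibitem{Tru11}
M.~Truszczy\'nski.
Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs.
{\em Theory and Practice of Logic Programming} 11(6), 2011. arXiv:1007.2816.

\end{thebibliography}
\end{document}
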